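# Detecting causal loci under arbitrary linkage disequilibrium and generic mutation via forecast-adjusted trend screening

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** Feature screening in genome-wide association studies should retain the SNPs that cause a disease, including those hidden by linkage disequilibrium (LD), epistasis or confounding. Existing guarantees assume that these SNPs are marginally visible, or they restrict the disease model or the genotype distribution.

**Results:** We propose a forecast-adjusted trend screening procedure (FT-SIS) whose guarantee allows any LD, any disease model and any number of causal loci. It assumes that subjects are not sampled by disease status, and that the SNP of interest mutates independently across subjects at a rate $\varepsilon$. Error probabilities are averaged over a uniformly random mutation bias. With $n$ subjects, $p$ SNPs and a list of size $d\le p/4$, FT-SIS retains a SNP once its average causal effect exceeds a multiple of
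$$\sqrt{\log(p/d)/n+1/d}.$$
The multiple depends only on $\varepsilon$, the number of genotype levels and the error probability. No procedure improves this order, even for independent SNPs without confounding. The optimal version takes exponential time. A version using $O(np^2)$ operations detects effects of order $(\log p/n)^{1/4}+d^{-1/2}$.

**Conclusion:** Under generic mutation at a fixed rate, LD and confounding change the statistical limit of screening by at most a constant factor.

**Keywords:** Feature screening, Linkage disequilibrium, Epistasis, Minimax rate, Smoothed analysis, GWAS

## 1 Background

Sure independence screening reduces a very large pool of features to a short list that contains the important ones [1]. Versions for categorical data rank features by marginal likelihood, distance correlation or Pearson's statistic [2–4]. Dai, Fu and Reese [5] used the trend correlation. They proved exact recovery when this correlation is bounded away from zero at influential SNPs and is zero elsewhere. LD can violate both requirements, so they added an iterative adjustment following [6]. Its purpose was to find jointly acting loci among their correlated neighbours without a disease model. Their theorems do not cover that adjustment.

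Other work accommodates dependence by assuming structure. The guarantees for forward regression [7] and high-dimensional least squares projection [8] use a linear model and eigenvalue conditions. Model-X knockoffs allow any disease model but require the genotype distribution [9].

Some assumption is unavoidable, because confounding can cancel a causal effect exactly (Section 3.2). One way to exclude such coincidences is to let a parameter be random. Bühlmann, Kalisch and Maathuis [10] did this with the coefficients of a linear model. Closest to our work is the smoothed analysis of Kalai and Teng [11], who learned decision trees from independent features with randomly perturbed frequencies. Chandrasekaran and Klivans [12] treated functions of few variables under Markov random fields with perturbed external fields. Both results restrict the feature distribution and the response function. In their conclusions, Kalai and Teng proposed studying an *arbitrary* distribution whose bits are flipped at random rates. Our mutation model is a version of that proposal.

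In this article we determine the statistical limit of screening in that model, for subjects not sampled by disease status. Only the SNP under consideration has to be perturbed. The other SNPs may form any matrix, and each subject may have a different risk function. The method adjusts every SNP by sequential forecasts that never use the response. After this adjustment, no response can give large scores to many SNPs, while a causal SNP has a large score for most mutation biases.

## 2 Methods

### 2.1 Some preliminaries

There are $n=2m$ subjects and $p$ SNPs. Subject $i$ has disease status $Y_i\in\{0,1\}$ and genotypes $X_{ij}$. We identify the $K\ge2$ genotype levels with the trend scores
$$\mathcal X=\{0,\tfrac1{K-1},\ldots,1\}.$$

Fix a SNP $j$. Its *background* $\mathcal G_j$ consists of:

- the genotypes $X_{ik}$, $k\ne j$, of all subjects;
- an ancestral genotype $Z_{ij}\in\mathcal X$ for each subject;
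- a risk function $f_i:\mathcal X\to[0,1]$ for each subject.

Here $f_i(x)$ is the probability that subject $i$ would be affected if SNP $j$ were set to $x$. It may depend on other loci, environment, ancestry and $Z_{ij}$. The ancestral genotypes and risk functions are unobserved.

With $\bar f=n^{-1}\sum_i f_i$, define the *average causal effect*
$$a_j=\max_{x,x'\in\mathcal X}|x-x'|\,|\bar f(x)-\bar f(x')|. \tag{1}$$
For $K=2$ this is the absolute average risk difference. When the subjects' backgrounds are independent and identically distributed (i.i.d.), the *population effect* $\bar a_j$ is defined by (1) with $\mathbb Ef_1$ in place of $\bar f$.

### 2.2 A new ranking and screening procedure

Pair subject $2\ell-1$ with subject $2\ell$, for $\ell=1,\ldots,m$, and put
$$V_\ell=Y_{2\ell-1}-Y_{2\ell}.$$
Using independent auxiliary randomness, round each genotype difference to a sign $B_{\ell j}\in\{-1,1\}$ with conditional mean $X_{2\ell-1,j}-X_{2\ell,j}$.

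Read the matrix $B$ column by column, from top to bottom. Before reading $B_{\ell j}$, compute a forecast $W_{\ell j}\in[-1,1]$ from the entries already read. The residuals and adjusted trend scores are
$$R_{\ell j}=B_{\ell j}-W_{\ell j},\qquad T_j=\frac1m\sum_{\ell=1}^mR_{\ell j}V_\ell. \tag{2}$$
For a chosen $d\le p$, FT-SIS returns the set $\widehat{\mathcal S}$ of the $d$ SNPs with largest $|T_j|$. Ties are broken arbitrarily.

Section 2.4 gives two forecasting rules. The *full rule* takes exponential time, and the *pairwise rule* takes $O(np^2)$ arithmetic operations. Their resolutions are
$$\tau_{\rm full}=4\sqrt{\frac1d+\frac{\log(2ep/d)}m},\qquad
\tau_{\rm pair}=\sqrt{\frac4d+8\sqrt{\frac{\log(2p)}m}}. \tag{3}$$

### 2.3 Theoretical properties

We impose two conditions, both on SNP $j$ alone.

(C1) *Mutation.* There are a rate $\varepsilon\in(0,1)$ and a probability vector $\theta_j$ on $\mathcal X$, called the mutation bias. Given $\mathcal G_j$ and $\theta_j$, the pairs $(X_{ij},Y_i)$ are independent across subjects. With probability $1-\varepsilon$ we have $X_{ij}=Z_{ij}$, and otherwise $X_{ij}$ is drawn from $\theta_j$. Then $Y_i$ is Bernoulli with mean $f_i(X_{ij})$.

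(C2) *Generic bias.* The vector $\theta_j$ is uniform on the probability simplex and independent of $\mathcal G_j$.

Condition (C1) gives the SNP some variation of its own, and it excludes sampling by disease status. Condition (C2) says that the genotype frequencies have not been tuned to the background. The bias is drawn once and shared by all subjects. The procedure knows neither $\varepsilon$ nor $\theta_j$.

**Theorem 1** *(Sure Screening).* *Suppose that SNP $j$ satisfies (C1) and (C2). Use either forecasting rule, and let $\tau$ be its resolution. For every background with $a_j>0$,*
$$\mathbb P\big(j\notin\widehat{\mathcal S}\mid\mathcal G_j\big)\le7(K-1)\sqrt{\frac{\tau}{\varepsilon^2a_j}}. \tag{4}$$
*If the subjects' backgrounds are i.i.d. and $\bar a_j>0$, then*
$$\mathbb P\big(j\notin\widehat{\mathcal S}\big)\le11(K-1)\sqrt{\frac{\tau}{\varepsilon^2\bar a_j}}. \tag{5}$$

Because (4) holds for every background, it allows perfect LD among the other SNPs, population stratification and unmeasured confounders. It requires no sparsity. Several SNPs can be treated together by a union bound.

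To state the converse, define the minimax probability of a miss,
$$M=\inf_{|\widehat{\mathcal S}|\le d}\ \sup\ \mathbb P\big(j\notin\widehat{\mathcal S}\big).$$
The infimum is over all procedures, possibly randomized. The supremum is over all $j$ and all i.i.d. backgrounds with $\bar a_j\ge a$, where SNP $j$ satisfies (C1) and (C2) at rate $\varepsilon$.

**Theorem 2** *(Minimax Optimality).* *Let $0<\varepsilon\le1/2$, $0<a\le1/5$ and $p\ge4d$, and put*
$$r=\sqrt{\frac{\log(p/d)}n+\frac1d}.$$

*(i) The full rule gives $M\le33(K-1)\sqrt{r/(\varepsilon^2a)}$.*

*(ii) If $a\le r/17$, then $M\ge1/8$. This holds even when the SNPs are required to be mutually independent and the risk to depend only on the observed genotypes.*

*(iii) If $K=2$ and $d\log(p/d)\ge n$, then*
$$M\ge\frac1{16}\min\left\{1,\sqrt{\frac r{\varepsilon^2a}}\right\}.$$

Fix $K$, $\varepsilon$ and an error level below $1/8$. As $r\to0$, parts (i) and (ii) show that the smallest detectable effect has order $r$. In the setting of (iii), the probability $M$ itself is determined up to universal constants, jointly in $n,p,d,a$ and $\varepsilon$.

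A locus that acts only through interactions can have average effect zero. Generic mutation at the other causal loci prevents this. For sparse models without unmeasured confounding, the pruning step of Section 2.4 then gives exact recovery.

**Theorem 3** *(Strong Screening Consistency).* *Fix $K$, $\varepsilon\in(0,1)$, integers $1\le s\le\bar s$, and a function $f:\mathcal X^s\to[0,1]$ that depends on each argument. For each $n$, take any law for $Z\in\mathcal X^p$ and any set $\mathcal S$ of $s$ SNPs.*

*Draw independent uniform biases $\theta_j$, $j\in\mathcal S$. Given these, generate i.i.d. subjects as follows. Draw $Z$, obtain $X$ by mutating the coordinates in $\mathcal S$ independently as in (C1), and draw $Y$ with risk $f(X_{\mathcal S})$.*

*Use the pairwise rule with $d=\min\{p,\lceil\log n\rceil\}$, and let $\widetilde{\mathcal S}$ be the pruned list. If $\log p=o(n)$, then*
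$$\mathbb P\big(\widetilde{\mathcal S}=\mathcal S\big)\to1,$$
*uniformly over the law of $Z$. The computation takes $O(np^2+nd^{\bar s})$ operations.*

The proofs are in the Supplementary information.

### 2.4 Iterative process

The forecasts use the multiplicative update of [13]. Choosing forecasts so that they pass prescribed tests on every sequence is the idea of defensive forecasting [14].

Suppose that signs $B_1,\ldots,B_N$ are read in order. Let $\mathcal H$ be a family of at most $e^\Lambda$ *tests* $h\in[-1,1]^N$, each with $\sum_t|h_t|\le H$. Put $\lambda=\min\{1/4,\sqrt{\Lambda/(4H)}\}$.

- Step 1: Give each test the weight $w_h=1$.
- Step 2: At position $t$, forecast $W_t=\operatorname{sign}\big(\sum_hw_hh_t\big)$, with $\operatorname{sign}(0)=0$.
- Step 3: Read $B_t$, set $R_t=B_t-W_t$, and multiply each $w_h$ by $1+\lambda h_tR_t$. Return to Step 2 for the next position.

The **full rule** runs this process once through the whole matrix $B$. Its tests are $h_{\ell j}=u_\ell\sigma_j$, where $u\in\{-1,1\}^m$ and $\sigma\in\{-1,0,1\}^p$ has exactly $d$ nonzero entries. It uses $H=md$ and $\Lambda=m+d\log(2ep/d)$.

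The **pairwise rule** restarts the process at each column $j$. Its tests are the halved earlier residual columns $\pm R_{\cdot k}/2$, $k<j$. It uses $H=m$ and $\Lambda=\log(2p)$.

For **pruning**, let $\widehat L(A)$ be the mean squared deviation of $Y$ from its sample means within the genotype cells of $X_A$. Choose $\widetilde{\mathcal S}$ to minimize
$$\widehat L(A)+c_n|A|,\qquad c_n=\{\log(2p)/n\}^{1/4}, \tag{6}$$
over $A\subseteq\widehat{\mathcal S}$ with $|A|\le\bar s$.

## 3 Results

Two analytic examples illustrate the scope of the theorems.

### 3.1 A logistic effect on an arbitrary background

Suppose that $\operatorname{logit}f_i(x)=\eta_i+\beta x$. The offsets $\eta_i$ are arbitrary, so they may contain every other locus, interactions among those loci, and unmeasured exposures. Assume that at least half of the subjects have risk in $[0.1,0.9]$ at all genotypes.

The logistic function has slope at least $0.09$ on this range, so $a_j\ge0.045|\beta|$. Take $p\ge n$ and $d$ of order $n/\log p$, and fix $K$, $\varepsilon$ and the error level. Under (C1) and (C2), the full rule retains SNP $j$ once $|\beta|$ exceeds a constant multiple of $\sqrt{\log p/n}$. The offsets are never estimated.

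### 3.2 A masked locus

Let $K=2$, $\varepsilon\le1/2$, $a\le1/5$ and $\pi\in[0.4,0.6]$. Let $Z_j$ be a fair bit, and let the risk be
$$\pi+a\big(X_j-\tfrac12\big)-\frac a{1-\varepsilon}\big(Z_j-\tfrac12\big). \tag{7}$$
This lies in $[0.1,0.9]$, and the causal effect is $a$ in every subject. Put $t=\varepsilon\{\theta_j(1)-1/2\}$. Given $\theta_j$, we have $\operatorname{Cov}(X_j,Z_j)=(1-\varepsilon)/4$ and
$$\mathbb EX_j=\tfrac12+t,\qquad\mathbb EY=\pi+at,\qquad\operatorname{Cov}(X_j,Y)=-at^2. \tag{8}$$

At $t=0$ the causal SNP is independent of $Y$. If it is placed at random among independent fair bits, no procedure retains it with probability above $d/p$. Hence (C2) cannot simply be dropped.

Now suppose instead that $d$ other SNPs are copies of $Z_j$. Each has covariance $-a\varepsilon(2-\varepsilon)/\{4(1-\varepsilon)\}$ with $Y$, which has magnitude at least $a\varepsilon/2$. Since $at^2\le a\varepsilon^2/4$ and $\operatorname{Var}X_j\ge3/16$, all $d$ copies have a larger absolute population trend correlation than SNP $j$, for every bias. Generic mutation therefore does not rescue marginal ranking. Bound (4) is unaffected by the copies.

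## 4 Discussion

FT-SIS combines two devices. Differencing within pairs, in the spirit of von Neumann's treatment of a biased coin, makes the law of the rounded column free of the mutation bias. Forecasting without the response then keeps the whole adjustment independent of that bias. The expected score is quadratic in the bias, with curvature governed by the causal effect, so it is rarely near zero.

Adjusting features without the response also underlies debiased linear regression [15]. Here sequential forecasts replace its assumptions on the design. The argument does not apply to the iteration in [5], whose adjustment set is chosen using $Y$.

The results have several limits.

- Mutation acts on the genotype category. Independent mutation of the two alleles is a different model.
- Case-control samples are not covered directly. With known prevalence, a cohort can first be reconstructed by subsampling.
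- The bounds are not numerically informative at the sample size of the study in [5]. Small $\varepsilon$ is costly, and in the setting of Theorem 2(iii) this cost is unavoidable.
- We do not know whether the optimal rate can be attained in polynomial time.

## 5 Conclusion

For subjects not sampled by disease status, generic mutation at a SNP is enough to make its average causal effect detectable by screening, whatever the LD and the disease model. At a fixed mutation rate, the optimal detection limit has the same order as for independent SNPs.

## Supplementary information

### Proof of Theorem 1

**Step 1: The forecasts pass every test.** We claim that, for every sign sequence, the process of Section 2.4 satisfies
$$\sum_th_tR_t\le4\sqrt{\Lambda H}\qquad\text{for all }h\in\mathcal H. \tag{9}$$

Since $|\lambda h_tR_t|\le1/2$, the weights stay positive. If $\sum_hw_hh_t>0$, then $R_t=B_t-1\le0$. If this sum is negative, then $R_t\ge0$. Thus $R_t\sum_hw_hh_t\le0$, and the total weight never increases. In particular, each final weight is at most $e^\Lambda$.

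The inequality $\log(1+x)\ge x-x^2$, valid for $|x|\le1/2$, now gives
$$\lambda\sum_th_tR_t-4\lambda^2H\le\Lambda.$$
When $\Lambda\le H/4$, the choice of $\lambda$ yields (9). Otherwise (9) follows from $\sum_th_tR_t\le2H$.

**Step 2: Few scores can be large.** We show that every set $A$ of $d$ SNPs satisfies
$$\frac1d\sum_{k\in A}|T_k|\le\tau. \tag{10}$$
For $k\in A$, choose $\sigma_k\in\{-1,1\}$ with $\sigma_kT_k=|T_k|$.

For the full rule, (9) gives
$$\sum_\ell u_\ell\sum_{k\in A}\sigma_kR_{\ell k}\le md\,\tau_{\rm full}$$
for every $u\in\{-1,1\}^m$. The left side is linear in $u$, so the bound extends to $u=V\in[-1,1]^m$. This is (10).

For the pairwise rule, (9) gives $|\langle R_{\cdot k},R_{\cdot k'}\rangle|\le8\sqrt{m\log(2p)}$ for $k\ne k'$. Also $\|R_{\cdot k}\|^2\le4m$ and $\|V\|^2\le m$. By the Cauchy–Schwarz inequality,
$$\Big(m\sum_{k\in A}|T_k|\Big)^2\le m\Big\|\sum_{k\in A}\sigma_kR_{\cdot k}\Big\|^2\le m\Big\{4md+8d^2\sqrt{m\log(2p)}\Big\},$$
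which is again (10).

Taking $A=\widehat{\mathcal S}$ shows that
$$j\notin\widehat{\mathcal S}\quad\Longrightarrow\quad|T_j|\le\tau. \tag{11}$$
We also note that both resolutions satisfy $\tau\ge2/\sqrt m$.

**Step 3: The rounded column is independent of the bias.** Through Step 6, condition on $\mathcal G_j$ and on all rounded columns other than column $j$. Drop the index $j$, so that $B$ now denotes column $j$. Write $\mathbb E_\theta$ for expectation given $\theta$, and put $\mu(\theta)=\sum_xx\,\theta(x)$.

By (C1), $\mathbb E_\theta X_i=(1-\varepsilon)Z_i+\varepsilon\mu(\theta)$. Hence
$$b_\ell:=\mathbb E_\theta B_\ell=(1-\varepsilon)(Z_{2\ell-1}-Z_{2\ell})$$
does not depend on $\theta$, and $1-b_\ell^2\ge\varepsilon$.

Given $\theta$, the pairs $(B_\ell,V_\ell)$ are independent. The law of a sign is determined by its mean, so the law of $B$ does not depend on $\theta$. Therefore $\theta$ is still uniform given $B$. Moreover, the residuals $R_\ell$ are functions of $B$.

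**Step 4: The conditional mean of the score is quadratic.** Put $\psi_\ell=(B_\ell-b_\ell)/(1-b_\ell^2)$. Regression on a two-valued variable is linear, so
$$Q(\theta):=\mathbb E(T\mid B,\theta)=\frac1m\sum_\ell R_\ell\big\{\mathbb E_\theta V_\ell+\psi_\ell\operatorname{Cov}_\theta(B_\ell,V_\ell)\big\}. \tag{12}$$
The rounding is unbiased and the subjects are conditionally independent. Thus
$$\operatorname{Cov}_\theta(B_\ell,V_\ell)=\operatorname{Cov}_\theta(X_{2\ell-1},Y_{2\ell-1})+\operatorname{Cov}_\theta(X_{2\ell},Y_{2\ell}).$$
Each of $\mathbb E_\theta X_i$, $\mathbb E_\theta Y_i$ and $\mathbb E_\theta(X_iY_i)$ is affine in $\theta$. Consequently
$$\operatorname{Cov}_\theta(X_i,Y_i)=-\varepsilon^2\mu(\theta)\sum_x\theta(x)f_i(x)+\text{an affine function of }\theta.$$

Let $x,x'$ attain the maximum in (1), and define
$$g_\ell=\frac{x-x'}2\sum_{i\in\{2\ell-1,\,2\ell\}}\{f_i(x)-f_i(x')\}.$$
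Then $|g_\ell|\le1$ and $|m^{-1}\sum_\ell g_\ell|=a$.

Hold $\omega=\theta(x)+\theta(x')$ and the remaining coordinates of $\theta$ fixed. By (12), $Q$ is a polynomial of degree at most two in $\theta(x)$. Its quadratic coefficient is $-2\varepsilon^2G$, where
$$G=\frac1m\sum_\ell R_\ell\psi_\ell g_\ell$$
depends only on $B$.

**Step 5: Forecasting preserves the curvature.** The forecast $W_\ell$ is determined by $B_{<\ell}=(B_1,\ldots,B_{\ell-1})$. Since $\mathbb E\psi_\ell=0$ and $\mathbb E(B_\ell\psi_\ell)=1$,
$$\mathbb E(R_\ell\psi_\ell\mid B_{<\ell})=1,\qquad
\mathbb E(R_\ell^2\psi_\ell^2\mid B_{<\ell})\le\frac4{1-b_\ell^2}\le\frac4\varepsilon.$$
So $|\mathbb EG|=a$, and orthogonality of martingale differences gives $\operatorname{Var}G\le4/(\varepsilon m)$.

Apply Chebyshev's inequality, then $\min(1,u)\le u^{1/4}$, and finally $\tau\ge2/\sqrt m$:
$$\mathbb P(|G|<a/2)\le\Big(\frac{16}{\varepsilon ma^2}\Big)^{1/4}\le\sqrt{\frac{2\tau}{\varepsilon^2a}}. \tag{13}$$

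**Step 6: The score is rarely small.** Fix $B$ with $|G|\ge a/2$. By completing the square, a quadratic with leading coefficient $c\neq0$ has absolute value at most $u$ on a set of length at most $2\sqrt{2u/|c|}$.

Given $\omega$ and the remaining coordinates, $\theta(x)$ is uniform on $[0,\omega]$. We have $\omega=1$ if $K=2$, and $\omega\sim\mathrm{Beta}(2,K-2)$ otherwise. In both cases $\mathbb E\omega^{-1}=K-1$. Therefore
$$\mathbb P(|Q(\theta)|\le u\mid B)\le2(K-1)\sqrt{\frac{2u}{\varepsilon^2a}}. \tag{14}$$

Given $(B,\theta)$, the $V_\ell$ are independent, so $\operatorname{Var}(T\mid B,\theta)\le4/m$. Let $\xi$ be an independent positive variable with $\mathbb P(\xi\ge u)=\min\{1,4/(mu^2)\}$ for $u>0$. Then $\mathbb E\xi=4/\sqrt m\le2\tau$. Chebyshev's inequality gives
$$\mathbb P(|T|\le\tau\mid B,\theta)\le\mathbb P\big(|Q(\theta)|\le\tau+\xi\mid B,\theta\big).$$
Average over $\theta$, and use (14) and Jensen's inequality:
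$$\mathbb P(|T|\le\tau\mid B)\le2(K-1)\sqrt{\frac{6\tau}{\varepsilon^2a}}.$$
Together with (11) and (13), this proves (4), since $2\sqrt6+\sqrt2<7$.

**Step 7: Independent subjects.** Apply Chebyshev's inequality to the pair of levels attaining $\bar a_j$. It gives
$$\mathbb P(a_j<\bar a_j/2)\le\Big(\frac4{n\bar a_j^2}\Big)^{1/4}\le\sqrt{\tau/\bar a_j}.$$
On the complementary event use (4). Since $7\sqrt2+1<11$, we obtain (5). ∎

### Proof of Theorem 2

Because $p\ge4d$, we have $\log(2ep/d)\le2.25\log(p/d)$. Hence $\tau_{\rm full}\le9r$, and (5) proves (i).

For the lower bounds, we choose the target position $J$ and the law of its background at random, independently of its bias. The resulting average probability of a miss is at most the worst-case probability.

**Step 1: A list form of Fano's inequality.** Let $\mathbb P_1$ and $\mathbb P_0$ be joint laws of $J$ and the data. Suppose that under $\mathbb P_0$ the position is uniform on $\{1,\ldots,p\}$ and independent of the data. Then $\mathbb P_0(J\in\widehat{\mathcal S})\le d/p$, and the data processing inequality gives
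$$\mathbb P_1(J\in\widehat{\mathcal S})\log(p/d)\le\mathrm{KL}(\mathbb P_1\|\mathbb P_0)+\log2.$$
As $p\ge4d$, it follows that
$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le\tfrac14\log(p/d)\quad\Longrightarrow\quad\mathbb P_1(J\notin\widehat{\mathcal S})\ge\tfrac14. \tag{15}$$
We will also bound mutual information by the chi-squared divergence. For binary $Y$ this reads
$$I(X;Y)\le\operatorname{Var}\{\mathbb E(Y\mid X)\}/\operatorname{Var}Y. \tag{16}$$

**Step 2: The sample size term in (ii).** If $a\le r/17$, then $a\le\frac1{12}\sqrt{\log(p/d)/n}$ or $a\le1/(12\sqrt d)$. Consider the first case.

Let all ancestral genotypes be independent and uniform on $\{0,1\}$. Mutate every SNP, with independent uniform biases. Put $t_k=\mathbb E(X_k\mid\theta_k)-1/2$, so that $|t_k|\le1/4$. Independently choose $J$ uniformly from $\{1,\ldots,p\}$ and $\pi$ uniformly from $[0.4,0.6]$. Use the risk $\pi+a(X_J-1/2)$, which has effect $a$.

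The prevalence is $\pi'=\pi+at_J$, and $|at_J|\le0.05$. So the event $E=\{0.45\le\pi'\le0.55\}$ has probability $1/2$. Given $E$, the variables $J,\pi',\theta_1,\ldots,\theta_p$ are independent.

Let $\mathbb P_1$ be the law given $E$. Define $\mathbb P_0$ with the same parameter law and the same marginals for each subject, but with $Y$ independent of $X$ given the parameters. Under $\mathbb P_0$, the position $J$ is independent of the data. By (16),
$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le\frac{na^2/4}{0.45\cdot0.55}\le\tfrac14\log(p/d).$$
Now (15) gives $M\ge1/8$.

**Step 3: The list size term in (ii).** Suppose that $a\le1/(12\sqrt d)$. Generate the genotypes as in Step 2 and put $q=2d$. Define the risk by a classical imaginary Riesz product:
$$\frac12+\frac14\operatorname{Im}\prod_{k=1}^q\Big(1+\mathrm i\,\frac{2X_k-1}{\sqrt q}\Big).$$
The product has modulus at most $\sqrt e<2$, so this is a valid risk. Comparing the levels $0$ and $1$ shows that, for $j\le q$ and given the other biases,
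$$\bar a_j\ge\frac{\operatorname{Re}\zeta_j}{2\sqrt q},\qquad\zeta_j=\prod_{k\le q,\ k\ne j}\Big(1+\frac{2\mathrm i\,t_k}{\sqrt q}\Big).$$

The $t_k$ are independent and centred. The Dirichlet variance formula gives $\mathbb Et_k^2\le\varepsilon^2/\{4(K+1)\}\le1/48$. Hence $\mathbb E\zeta_j=1$ and $\mathbb E|\zeta_j-1|^2\le e^{1/12}-1$. By Chebyshev's inequality, $\operatorname{Re}\zeta_j\ge1/4$ with probability at least $3/4$. On that event, $\bar a_j\ge1/(8\sqrt{2d})\ge a$.

Choose $J$ uniformly from $\{1,\ldots,q\}$, independently of everything else. Any list of size at most $d$ misses $J$ with probability at least $1/2$. Thus
$$\mathbb P(J\notin\widehat{\mathcal S},\ \bar a_J\ge a)\ge1/4.$$
The event $\{\bar a_J\ge a\}$ is determined by $J$ and the biases of the other SNPs. Conditioning on these gives $M\ge1/4$.

Both constructions use independent SNPs and risks that depend only on the observed genotypes. This proves (ii).

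**Step 4: Part (iii).** Put $\delta=\min\{\varepsilon/2,\frac14\sqrt{r/a}\}$. Choose $J$ and $\pi$ as in Step 2, and use model (7) at SNP $J$. Let the other SNPs be independent Bernoulli variables with means $1/2+t_k$, where the $t_k$ are independent and uniform on $[-\delta,\delta]$.

By (C2), $t_J$ is uniform on $[-\varepsilon/2,\varepsilon/2]$. With $\pi'=\pi+at_J$, the event
$$E=\{|t_J|\le\delta,\ 0.45\le\pi'\le0.55\}$$
has probability $\delta/\varepsilon$. Given $E$, the variables $J,\pi',t_1,\ldots,t_p$ are independent, and every $t_k$ is uniform on $[-\delta,\delta]$.

Define $\mathbb P_1$ and $\mathbb P_0$ as in Step 2. For binary $X$, the right side of (16) is the squared correlation. Using (8) and $nr^2\le2\log(p/d)$, we get
$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le\frac{na^2\delta^4}{(3/16)(0.45)(0.55)}\le\frac{22}{256}\,nr^2\le\tfrac14\log(p/d).$$
By (15), $M\ge\delta/(4\varepsilon)$, which implies (iii). ∎

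### Proof of Theorem 3

Write $\mathbb E_\theta$ for expectation given all the biases. No constant below depends on $n$, $p$ or the law of $Z$.

**Step 1: Nonzero contrasts rarely average to zero.** We claim that every function $g$ of $X_{\mathcal S}$ that is not identically zero satisfies
$$\mathbb E\,|\mathbb E_\theta g|^{-1/2}\le C(g,K,\varepsilon)<\infty. \tag{17}$$
The argument adapts the negative moment calculation for multilinear polynomials in [11]. We use induction on the number of coordinates on which $g$ depends. The claim is clear for nonzero constants.

Otherwise, choose a coordinate $k$ and levels $x,x'$ for which $g'=g|_{X_k=x}-g|_{X_k=x'}$ is not identically zero. Fix $\omega=\theta_k(x)+\theta_k(x')$ and all remaining bias coordinates. Then $\mathbb E_\theta g$ is affine in $\theta_k(x)$ with slope $\varepsilon\mathbb E_\theta g'$, and this slope does not depend on $\theta_k$.

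For $U$ uniform on $[0,\omega]$ and any real $c$, we have $\mathbb E|U-c|^{-1/2}\le\sqrt{8/\omega}$. Since $\mathbb E\omega^{-1}=K-1$, Jensen's inequality gives
$$\mathbb E|\mathbb E_\theta g|^{-1/2}\le\sqrt{8(K-1)/\varepsilon}\ \,\mathbb E|\mathbb E_\theta g'|^{-1/2}.$$
This completes the induction.

**Step 2: The list contains $\mathcal S$.** For $j\in\mathcal S$, choose levels $x_j,x_j'$ such that $g_j=f|_{X_j=x_j}-f|_{X_j=x_j'}$ is not identically zero. Given the other biases, SNP $j$ satisfies (C1) and (C2) with i.i.d. backgrounds, and $\bar a_j\ge|\mathbb E_\theta g_j|/(K-1)$. By (5), (17) and a union bound,
$$\mathbb P(\mathcal S\not\subseteq\widehat{\mathcal S})\le C\sqrt{\tau_{\rm pair}}.$$
This tends to zero when $d=\lceil\log n\rceil$. When $d=p$, the inclusion is automatic.

**Step 3: Pruning returns $\mathcal S$.** Let $L(A)=\mathbb E_\theta\{Y-\mathbb E_\theta(Y\mid X_A)\}^2$. This is the sum of $p_0p_1/(p_0+p_1)$ over the cells of $X_A$, where $p_y$ is the probability of lying in the cell with $Y=y$. Empty cells contribute zero. The same formula with sample frequencies gives $\widehat L(A)$.

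Each summand is 1-Lipschitz in each argument. Hoeffding's inequality and a union bound over at most $2K^{\bar s}(p+1)^{\bar s}$ frequencies therefore give
$$\max_{|A|\le\bar s}|\widehat L(A)-L(A)|=O_{\mathbb P}\big(\sqrt{\log(2p)/n}\big)=o_{\mathbb P}(c_n). \tag{18}$$

If $A\supsetneq\mathcal S$, then $L(A)=L(\mathcal S)$, while the penalty in (6) is larger by at least $c_n$.

If $A$ omits some $j\in\mathcal S$, then $\mathbb E_\theta(Y\mid X_A)$ is a function of $X_{-j}$. Hence
$$L(A)-L(\mathcal S)\ge\mathbb E_\theta\operatorname{Var}_\theta\{f(X_{\mathcal S})\mid X_{-j},Z_j\}\ge\varepsilon\,\theta_j(x_j)\,\theta_j(x_j')\,(\mathbb E_\theta g_j)^2.$$
The second inequality keeps only the mutated component of the conditional law of $X_j$, and then applies Jensen's inequality.

The product $\theta_j(x_j)\theta_j(x_j')$ has a fixed law with no atom at zero. Together with (17) and $c_n\to0$, this shows that the last bound exceeds $(\bar s+1)c_n$ for all $j\in\mathcal S$, with probability tending to one uniformly over the law of $Z$.

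Combining these two cases with (18) and Step 2, the set $\mathcal S$ is the unique minimizer of (6) with probability tending to one. ∎

## Abbreviations

FT-SIS: Forecast-adjusted trend screening; GWAS: Genome-wide association studies; KL: Kullback–Leibler divergence; LD: Linkage disequilibrium; SNP: Single nucleotide polymorphism
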